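\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\newcommand{\price}{\mathcal{P}}

\title{The Price of Sparsity in Kalman-like Observers\\ for Multi-Agent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed Kalman-like observers for agents with local and relative measurements obtain their correction from a linear system that has the sparsity of the sensing graph. This paper quantifies the accuracy that such an architecture must give up with respect to the Kalman filter. We allow each agent $m$ unknowns per state variable, let the sparse positive definite matrix be any causal function of the model, and assume that the system is solved exactly. For heterogeneous time-varying linear Gaussian networks, the worst-case ratio of error covariances is governed by $\gamma^m$, where $1-\gamma$ is a lower bound on the share of process noise in the Kalman prior covariance. If $\gamma^{m+1}\ge 3/4$, no design bounds the ratio uniformly over networks, even on trees of scalar agents. If $\gamma^m\le 1/2$, an explicit window observer does so on all graphs. If $\gamma^m\le 1/4$, the best achievable ratio lies between $1+\gamma^{2m}/4$ and $1+5\gamma^{2m}$. For constant gains on time-invariant single-integrator networks with condition number at most $\kappa$, we determine the worst-case steady-state ratio exactly. It grows like $\kappa^{1/(8m)}$, against $\kappa^{1/4}$ for the best scalar forgetting factor.
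\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, cooperative localization, observer design, fundamental limitations
\end{IEEEkeywords}

\section{Introduction}

In cooperative localization, each agent estimates its own state from private measurements and from measurements relative to its neighbors \cite{roumeliotis}. Although the dynamics are decoupled and the sensing is local, the Kalman filter for this problem is dense, because process noise fills in the information matrix during prediction. A sparse information matrix is attractive since it turns the correction into a problem that neighbors can solve by exchanging messages.

Existing ways of keeping sparsity fall into three groups: $(i)$ pruning the information matrix, $(ii)$ modifying the prediction, and $(iii)$ retaining past states.

The first group includes sparse extended information filters \cite{thrun} and banded approximations \cite{khan}. These methods follow the Riccati recursion and remove the fill-in that it creates.

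The second group replaces process noise with exponential forgetting \cite{ticlea}. De Carli and Dimarogonas \cite{decarli25} observed that this preserves the sparsity of the sensing graph. De Carli, Bastianello and Dimarogonas \cite{decarli26} developed a discrete-time version for heterogeneous time-varying agents, with the sparse correction computed by ADMM. Their analysis concerns stability without noise and does not compare the error covariance with that of the Kalman filter.

The third group uses the fact that the information matrix of a trajectory is exactly sparse \cite{dellaert}. Memory can be bounded by freezing old states, as in local bundle adjustment \cite{mouragnon}. Under uniform controllability and observability, the influence of the distant past decays exponentially \cite{bougerol,shin}, and related turnpike properties give performance guarantees for moving horizon estimators \cite{schiller}. Such results show that long windows suffice. They do not say whether a different use of a few variables per agent could do as well.

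We therefore ask how much accuracy is lost \emph{because the correction is sparse}, whatever rule generates the sparse matrix. To our knowledge, no lower bound covering all such rules is available. We study the correction form of \cite{decarli26}, solved exactly and enlarged to $m$ unknowns per state variable, and we compare true error covariances. The contributions are:
\begin{enumerate}
\item A window observer for heterogeneous time-varying networks with a covariance bound that depends only on $m$ and on a bound $\gamma$ for the Kalman filter's own forgetting factor. The bound is finite when $\gamma^m\le1/2$, and it involves neither the graph nor any observability or conditioning constant.
\item A converse for all causal designs. When $\gamma^{m+1}\ge3/4$, every design loses a factor polynomial in the number of agents on some time-varying trees. When $\gamma^m\le1/4$, the worst-case excess covariance of the window observer is within a factor $20$ of the best possible. Thus, in the worst case, the number of unknowns per agent must be proportional to the memory length of the Kalman filter.
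\item The exact worst-case steady-state loss, for every $m$, of constant-gain observers on time-invariant single-integrator networks. The converse covers all sparse matrices, including those that are not functions of the graph Laplacian.
\end{enumerate}

\paragraph*{Notation}
The Loewner order is $\preceq$, and $\|x\|_W^2=x^\top Wx$. A matrix partitioned by agents is \emph{sparse} if its $(i,j)$ block vanishes whenever $i\ne j$ are not adjacent. For scalar agents, $e_i$ is the coordinate vector of agent $i$. We use the functions
\[
\beta(\delta)=\frac{(2-\delta)^2}{4(1-\delta)}=1+\frac{\delta^2}{4(1-\delta)}\quad(0\le\delta<1),
\qquad
\phi(t)=\frac{t+t^{-1}}{2}\quad(t>0).
\]
Note that $\beta$ is increasing.

\section{System Model}

Let $N$ agents with states $x_{i,k}\in\mathbb R^d$ occupy the vertices of a fixed undirected graph $\mathcal G$. The stacked model is
\begin{equation}\label{eq:model}
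x_{k+1}=A_kx_k+w_k,\qquad y_k=H_kx_k+v_k,\qquad k\ge0,
\end{equation}
where $A_k$ is block diagonal. Each block row of $H_k$ is a local measurement, involving one agent, or a relative measurement, involving two adjacent agents. A zero row represents a sensor that is off. Known inputs cancel from the estimation error and are omitted. This is the model of \cite{decarli26} with noise added.

The vectors $x_0$, $w_k$, $v_k$ are independent, centered and Gaussian, with positive definite covariances $Q_{-1}$, $Q_k$, $R_k^{-1}$. The matrices $Q_k$, $k\ge-1$, have one diagonal block per agent, and $R_k$ has one diagonal block per measurement. Hence $L_k:=H_k^\top R_kH_k$ is sparse. The Kalman covariances satisfy $P^\star_{0|-1}=Q_{-1}$ and
\begin{equation}\label{eq:riccati}
P^\star_{k|k}=\big((P^\star_{k|k-1})^{-1}+L_k\big)^{-1},\qquad
P^\star_{k+1|k}=A_kP^\star_{k|k}A_k^\top+Q_k .
\end{equation}

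\begin{assumption}[Memory bound]\label{ass:memory}
For a given $\gamma\in(0,1)$ and all $k\ge0$,
\[
Q_k\succeq(1-\gamma)P^\star_{k+1|k},
\quad\text{or equivalently}\quad
A_kP^\star_{k|k}A_k^\top\preceq\frac{\gamma}{1-\gamma}\,Q_k .
\]
\end{assumption}

Some such $\gamma$ exists whenever $Q_k$ is uniformly positive definite and the Kalman covariance is bounded. For invertible $A_k$ and $S^\star=(P^\star)^{-1}$, the assumption reads
\[
S^\star_{k+1|k}\preceq\gamma\,A_k^{-\top}S^\star_{k|k}A_k^{-1}.
\]
The right-hand side is the forgetting prediction of \cite{decarli26}. So the assumption says that the Kalman filter itself forgets at least at rate $\gamma$, and we call $\tau=1/\log(1/\gamma)$ the \emph{memory length}.

\section{Sparse Observers and Window-Based Correction}

This section defines the class of observers, constructs one member of it, and bounds the error covariance of that member.

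\subsection{Sparse observers of order $m$}

Give each agent $md$ unknowns, and let $E^\top\in\mathbb R^{Nd\times Nmd}$ select the first $d$ unknowns of each agent.

\begin{definition}[Sparse observer]\label{def:obs}
A sparse observer of order $m$ has the form $\hat x_{0|-1}=0$, $\hat x_{k+1|k}=A_k\hat x_{k|k}$, and
\begin{equation}\label{eq:obs}
\hat x_{k|k}=\hat x_{k|k-1}+E^\top\zeta_k,\qquad M_k\zeta_k=Eb_k,\qquad
b_k=H_k^\top R_k(y_k-H_k\hat x_{k|k-1}),
\end{equation}
where $M_k\succ0$ is sparse. A \emph{design} is a deterministic rule that selects $M_k$ from $\gamma$, $\mathcal G$ and the model matrices with time index at most $k$.
\end{definition}

The correction equals $G_kb_k$ with $G_k:=E^\top M_k^{-1}E$. A design may use the matrices of all agents and unlimited computation. With exact correction, the observer of \cite{decarli26} is a design of order one, for scalar as well as matrix forgetting factors.

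\begin{definition}[Loss and price]
Let $P_{k|k}$ and $P_{k|k-1}$ denote the true error covariances of an observer. Its \emph{loss} on a network is the least $C\in[1,\infty]$ such that $P_{k|k}\preceq CP^\star_{k|k}$ for all $k$. The \emph{price of sparsity} $\price(m,\gamma)$ is the infimum, over designs of order $m$, of the supremum of the loss over all networks satisfying Assumption~\ref{ass:memory}.
\end{definition}

\subsection{The window observer}

For $0\le s\le k$, let $\Pi^s_{k|k-1}$ and $\Pi^s_{k|k}$ solve \eqref{eq:riccati} from the initial value $\Pi^s_{s|s-1}=Q_{s-1}$. For $s\ge1$, these are the covariances of a filter that knows $x_{s-1}$ exactly.

\begin{proposition}[Sparse representation]\label{prop:sparse}
If $k-s+1\le m$, then $\Pi^s_{k|k}=E^\top M^{-1}E$ for a sparse $M\succ0$.
\end{proposition}

\begin{proof}
Consider the positive definite quadratic form
\begin{equation}\label{eq:window}
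\|\xi_s\|^2_{Q_{s-1}^{-1}}+\sum_{t=s}^{k-1}\|\xi_{t+1}-A_t\xi_t\|^2_{Q_t^{-1}}+\sum_{t=s}^{k}\xi_t^\top L_t\xi_t .
\end{equation}
Its matrix is the posterior information matrix of $(x_s,\dots,x_k)$ given $y_s,\dots,y_k$, when $x_s$ has prior covariance $Q_{s-1}$. The block of its inverse that corresponds to $\xi_k$ is therefore $\Pi^s_{k|k}$. Only the terms $L_t$ couple different agents. Group the unknowns by agent, put $\xi_k$ first, and pad with identity blocks.
\end{proof}

Choose integers $p,n\ge1$ with $p+n=m+1$. The \emph{window observer} uses
\begin{equation}\label{eq:schedule}
G_k=\Pi^{s_j}_{k|k},\qquad s_j=\max\{0,\,jn-p+1\},\qquad jn\le k<(j+1)n .
\end{equation}
Its window grows from $p$ to $m$ samples and is then cut back to $p$. By Proposition~\ref{prop:sparse}, it is a design of order $m$. The form \eqref{eq:window} is a sum of positive semidefinite agent and edge terms built from local model data, which is the structure used by the partition-based ADMM in \cite{decarli26}.

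\subsection{Covariance bound}

\begin{theorem}[Accuracy of the window observer]\label{thm:window}
Let Assumption~\ref{ass:memory} hold, set $\beta=\beta(\gamma^p)$, and suppose that $\beta\gamma^n<1$. Then the observer \eqref{eq:obs}, \eqref{eq:schedule} satisfies
\[
P_{k|k}\preceq\Big(1+\frac{\beta-1}{1-\beta\gamma^n}\Big)P^\star_{k|k},\qquad\forall k\ge0 .
\]
\end{theorem}

The proof needs two lemmas. The first is a Riccati version of the value iteration estimate in \cite{lincoln}.

\begin{lemma}[Truncated Riccati recursion]\label{lem:trunc}
Under Assumption~\ref{ass:memory}, for $0\le s\le k$,
\[
(1-\gamma^{k-s+1})P^\star_{k|k-1}\preceq\Pi^s_{k|k-1}\preceq P^\star_{k|k-1}.
\]
\end{lemma}

\begin{proof}
The upper bound follows from $Q_{s-1}\preceq P^\star_{s|s-1}$ and the monotonicity of \eqref{eq:riccati}. The lower bound holds at $k=s$ by Assumption~\ref{ass:memory}, trivially so if $s=0$. Suppose that $\Pi^s_{k|k-1}\succeq(1-\delta)P^\star_{k|k-1}$. Since $L_k\preceq L_k/(1-\delta)$, also $\Pi^s_{k|k}\succeq(1-\delta)P^\star_{k|k}$. Therefore
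\[
\Pi^s_{k+1|k}\succeq(1-\delta)P^\star_{k+1|k}+\delta Q_k\succeq(1-\gamma\delta)P^\star_{k+1|k}.\qedhere
\]
\end{proof}

The second lemma shows that a wrong prior costs the factor $\beta$ only once, and only on the part of the covariance that is due to the initial state.

\begin{lemma}[Mismatched prior]\label{lem:mismatch}
Start a Kalman filter at time $k_0$ with assumed prior covariance $\Pi$. Let its actual prior error $e$ be centered and independent of $(w_k,v_k)_{k\ge k_0}$. Suppose that
\[
(1-\delta)P\preceq\Pi\preceq P,\qquad\Cov(e)\preceq CP,
\]
where $P\succ0$, $0\le\delta<1$ and $C\ge1$. At any later prior or posterior stage, let $P'$ and $P^\circ$ be the Kalman covariances for the initial covariances $P$ and $0$. Then the true error covariance at that stage is at most
\[
P^\circ+C\beta(\delta)\,(P'-P^\circ).
\]
\end{lemma}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{thm:window}]
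Let $C=(1-\gamma^n)/(1-\beta\gamma^n)\ge1$, so that $1+\gamma^n(C\beta-1)=C$. We show by induction that $P_{jn|jn-1}\preceq CP^\star_{jn|jn-1}$. This is clear for $j=0$.

On block $j$, the observer is the Kalman filter started at $k_0=jn$ with $\Pi=\Pi^{s_j}_{jn|jn-1}$. Lemma~\ref{lem:mismatch} applies with $P=P^\star_{jn|jn-1}$ and $\delta=\gamma^p$. Indeed, $\Pi=P$ if $s_j=0$, and otherwise Lemma~\ref{lem:trunc} gives the required bounds. With this choice, $P'$ is the Kalman covariance $P^\star$ at the stage considered.

At the prior stage of time $k=(j+1)n$, Lemma~\ref{lem:trunc} gives $P^\circ=\Pi^{jn+1}_{k|k-1}\succeq(1-\gamma^n)P'$. Hence
\[
P_{k|k-1}\preceq P'+(C\beta-1)(P'-P^\circ)\preceq\big(1+\gamma^n(C\beta-1)\big)P'=CP',
\]
which completes the induction. At each posterior stage of the block, Lemma~\ref{lem:mismatch} gives $P_{k|k}\preceq C\beta P^\star_{k|k}$, and $C\beta$ is the stated constant.
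\end{proof}

\begin{remark}[On the block length]
The ordinary sliding window is the case $n=1$. For it, the condition $\beta\gamma^n<1$ requires $m$ of order $\tau\log\tau$ as $\tau\to\infty$. Cutting the window less often removes the logarithm. A similar benefit of multi-step schemes is known in model predictive control \cite{gruene}.
\end{remark}

\section{Worst-Case Analysis}

We now show that, up to constants, no design improves on the window observer in the worst case.

\begin{theorem}[Price of sparsity]\label{thm:main}
Let $m\ge1$ and $\gamma\in(0,1)$.
\begin{enumerate}[(i)]
\item If $\gamma>4(1-\gamma^m)$, and in particular if $\gamma^{m+1}\ge3/4$, then $\price(m,\gamma)=\infty$.
\item If $\gamma^m\le1/2$, then $\price(m,\gamma)<\infty$.
\item One always has $\price(m,\gamma)\ge\beta(\gamma^m)$. If $\gamma^m\le1/4$, then
\[
1+\tfrac14\gamma^{2m}\le\price(m,\gamma)\le1+5\gamma^{2m}.
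\]
\end{enumerate}
The upper bounds are achieved by the window observer. The lower bounds hold already for scalar agents on trees.
\end{theorem}

Thus the price is infinite for $m+1\le0.287\,\tau$ and finite for $m\ge0.694\,\tau$. For $0<\eta\le5/16$, the least order that guarantees a loss of at most $1+\eta$ lies between $\frac\tau2\log\frac1{4\eta}$ and $\lceil\frac\tau2\log\frac5\eta\rceil$. For $m=1$, the price is infinite as soon as $\gamma>4/5$.

The lower bounds have a simple mechanism. In $m+1$ steps, a relay agent can correlate the errors of $m+1$ pairs of its neighbors. If one member of every pair then measures its own state, the Kalman filter corrects the other $m+1$ members at once. A sparse correction passes only $m$ numbers through the relay, so it misses one direction. The missed error can then be fed into another relay.

\subsection{Rank of the correction across an agent}

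\begin{lemma}[Decomposition at an agent]\label{lem:cut}
Let $G=E^\top M^{-1}E$ with $M\succ0$ sparse of order $m$, and let $r$ be an agent. Then $G=G'+G''$ with $G',G''\succeq0$ and $\rank G''\le md$. The matrix $G'$ vanishes in the rows and columns of $r$, and it is block diagonal with respect to the connected components of $\mathcal G-r$.
\end{lemma}

\begin{proof}
Put the $md$ unknowns of $r$ first. Block inversion gives
\begin{equation}\label{eq:blockinv}
M^{-1}=\diag(0,M_{22}^{-1})+U(M_{11}-M_{12}M_{22}^{-1}M_{21})^{-1}U^\top,\qquad
U=\begin{bmatrix}I\\-M_{22}^{-1}M_{21}\end{bmatrix}.
\end{equation}
The matrix $M_{22}$ is block diagonal with respect to the components of $\mathcal G-r$. Multiply by $E^\top$ and $E$.
\end{proof}

\subsection{A family of tree networks}

Fix a depth $\ell\ge1$ and parameters $\theta\in(0,\gamma)$, $\alpha\in(0,\pi/2)$, $\epsilon\in(0,1/2)$. Define
\[
\psi(\delta)=\frac{1-\delta}{1-\delta\cos^2\alpha},\qquad\bar\psi=\psi(\theta^m),\qquad k_h=h(m+1).
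\]
The function $\psi$ is decreasing on $[0,1]$.

The graph is the complete $(2m+2)$-ary tree of depth $\ell$, and $d=1$. Leaves have height $0$ and the root has height $\ell$. The children of each internal agent form pairs $(a_j,\bar a_j)$, $j=0,\dots,m$. We call $a_j$ a \emph{carrier} and $\bar a_j$ its \emph{partner}. The initial variance is $1$ for leaves and $1/\epsilon$ for all other agents.

An agent $i$ of height $h<\ell$ is \emph{active} in the following transitions $k\to k+1$:
\[
(A_{i,k},Q_{i,k})=
\begin{cases}
(\sqrt\theta,\ 1-\theta), & k_h\le k<k_h+m,\\
(\sqrt{\theta/\bar\psi},\ 1-\theta), & k=k_h+m\text{ and $i$ is a carrier}.
\end{cases}
\]
Every other transition of every agent is \emph{idle}, with $(A_{i,k},Q_{i,k})=(\epsilon,1/\epsilon)$.

For each agent $r$ of height $h+1$, with children $(a_j,\bar a_j)$, the following quantities are measured for $j=0,\dots,m$, each with noise variance $\epsilon$:
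\begin{enumerate}[(M1)]
\item $x_{a_j}\sin\alpha-x_r$ and $x_{\bar a_j}\cos\alpha-x_r$, at time $k_h+j$;
\item $x_{\bar a_j}$, at time $k_h+m$;
\item $x_{a_j}-u_{r,j}x_r$, at time $k_{h+1}$.
\end{enumerate}
Here $u_r\in\mathbb R^{m+1}$ is a unit vector to be chosen. There are no other measurements up to time $k_\ell$. Afterwards, every agent measures its own state at every step.

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$ with $m,\ell,\theta,\alpha$ fixed, and they are uniform in the vectors $u_r$.

\begin{lemma}[Kalman covariance on the tree]\label{lem:tree}
\leavevmode
\begin{enumerate}[(a)]
\item At time $k_h+m$, the Kalman posterior covariance of the carriers below an agent of height $h+1$ is at most $\diag(\psi(\theta^{m-j}))_{j=0}^m+O(\epsilon)I$.
\item At time $k_\ell$, the Kalman posterior variance of the root is at most $1+O(\epsilon)$.
\item For all sufficiently small $\epsilon$, Assumption~\ref{ass:memory} holds for every choice of the vectors $u_r$.
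\end{enumerate}
\end{lemma}

\begin{proof}
The covariance of any causal estimator bounds the Kalman covariance from above. We construct one, first ignoring the measurement noise.

Suppose that at time $k_h$ the agents of height $h$ have estimates with independent errors of variance at most $1$. This holds for $h=0$. For each pair, use the Kalman gains for the nominal initial covariance $I$. The true covariance is then at most the nominal one, which we compute.

The nominal covariance of pair $j$ stays equal to $I$ until time $k_h+j$. The difference of the two measurements (M1) eliminates $x_r$ and reveals $q^\top(x_{a_j},x_{\bar a_j})$, where $q=(\sin\alpha,-\cos\alpha)$. We use only this difference. The covariance becomes $I-qq^\top$, and $t$ steps later it is $I-\theta^tqq^\top$. At time $k_h+m$, conditioning on (M2) leaves the carrier with variance
\[
\frac{\det(I-\theta^{m-j}qq^\top)}{1-\theta^{m-j}\cos^2\alpha}=\psi(\theta^{m-j})\le\bar\psi .
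\]
One step later this variance is at most $\theta+(1-\theta)=1$. If $y_j$ denotes the measurement (M3), then $x_r=\sum_ju_{r,j}(x_{a_j}-y_j)$. Substituting the estimates of the carriers gives an estimate of $x_r$ with error variance at most $\sum_ju_{r,j}^2=1$. Different agents $r$ use disjoint subtrees, so their errors are independent, and the induction continues.

The coefficients of this estimator do not depend on $\epsilon$ and are bounded uniformly in the $u_r$. Restoring the measurement noise therefore adds $O(\epsilon)I$ to its covariances. This proves (a) and (b).

For (c), consider $X_k=Q_k^{-1/2}A_kP^\star_{k|k}A_kQ_k^{-1/2}$. By the construction above, its principal block on the active agents has norm at most $\theta/(1-\theta)+O(\epsilon)$. Since $P^\star_{k|k}\preceq\Cov(x_k)\preceq O(1/\epsilon)I$ uniformly in $k$, its block on the idle agents has norm $O(\epsilon^2)$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. As $\theta<\gamma$, we obtain $\|X_k\|\le\gamma/(1-\gamma)$ for all $k$ when $\epsilon$ is small.
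\end{proof}

\subsection{Loss at a single relay}

\begin{proposition}[One-stage loss]\label{prop:one}
For every $C<\beta(\gamma^m)$, there is a star with $2m+3$ scalar agents that satisfies Assumption~\ref{ass:memory} and on which every sparse observer of order $m$ has loss at least $C$.
\end{proposition}

\begin{proof}
Take $\ell=1$, $\alpha=\pi/4$ and any $u_r$. Apply Lemma~\ref{lem:cut} to $G_m$ at the root. Then $G'$ is diagonal. There are $m+1$ carriers, so some unit vector $u=\sum_ju_je_{a_j}$ satisfies $G''u=0$. Hence $G_mu$ is supported on the carriers. The measurements (M2) enter only the partner entries of $b_m$. It follows that
\[
u^\top\hat x_{m|m}=u^\top\hat x_{m|m-1}+(G_mu)^\top b_m
\]
is a function of the measurements (M1) alone. Thus $u^\top P_{m|m}u$ is at least the conditional variance of $u^\top x_m$ given (M1).

Represent each pair of measurements (M1) by their difference and by $\sqrt\epsilon$ times the first of them. As $\epsilon\to0$, the covariance of these $2m+2$ variables tends to $I$, and the covariance between the rescaled variables and the leaf states tends to zero. In the limit we therefore condition only on the noise-free differences. This gives pair $j$ the covariance $I-\theta^{m-j}qq^\top$, independently across pairs. Hence, uniformly in $u$,
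\[
u^\top P_{m|m}u\ge\sigma-o(1),\qquad\sigma:=\sum_ju_j^2\big(1-\theta^{m-j}/2\big)\ge\tfrac12 .
\]
For $\alpha=\pi/4$, we have $\psi(\delta)=(1-\delta/2)/\beta(\delta)$ when $\delta<1$, and $\psi(1)=0$. Lemma~\ref{lem:tree}(a) therefore gives $u^\top P^\star_{m|m}u\le\sigma/\beta(\theta^m)+O(\epsilon)$. The loss is at least $\beta(\theta^m)-o(1)$, uniformly over observers. Choose $\theta$ close to $\gamma$ and then $\epsilon$ small.
\end{proof}

\subsection{Accumulation of the loss along the tree}

\begin{proposition}[Cascade]\label{prop:cascade}
Let $1<g<\gamma/(4(1-\gamma^m))$. For every design of order $m$ and every $\ell\ge1$, there is a network on the above tree that satisfies Assumption~\ref{ass:memory} and on which the loss is at least $g^\ell/2$.
\end{proposition}

\begin{proof}
Choose $\theta<\gamma$ with $\theta/(4(1-\theta^m))=g$. Then $\theta^m>3/4$, so we may set $\cos^2\alpha=1/(2\theta^m)$. This gives
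\begin{equation}\label{eq:growth}
\bar\psi=2(1-\theta^m),\qquad\frac{\theta}{\bar\psi}\,\theta^m\cos^2\alpha=g .
\end{equation}
Fix a small $\epsilon$. This can be done before choosing the $u_r$, since all estimates are uniform in them.

\emph{Step 1: choice of the vectors $u_r$.}
Proceed by increasing $h$. At time $k=k_h+m$, the design fixes $G_k$. For each agent $r$ of height $h+1$, apply Lemma~\ref{lem:cut} at $r$, and choose a unit vector $u_r$ such that $f_r:=\sum_ju_{r,j}e_{\bar a_j}$ satisfies $G''f_r=0$. Then
\begin{equation}\label{eq:support}
G_kf_r\text{ is supported on the subtrees rooted at }\bar a_0,\dots,\bar a_m .
\end{equation}
The vector $u_r$ first enters the model at time $k+1$. Because the design is causal, this defines a network.

\emph{Step 2: a realization of the noise.}
Set $\sigma_{\rm root}=1$ and define, going down the tree,
\[
(\sigma_{a_j},\sigma_{\bar a_j})=g^{-1/2}\,u_{r,j}\,\sigma_r\,(\cos\alpha,\sin\alpha).
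\]
The sum of $\sigma_i^2$ over the leaves is $g^{-\ell}$. Let each agent $i$ of height $h$ have the state $\sigma_i$ at time $k_h$, and zero process noise in its active transitions. For $r$ of height $h+1$ and $j=0,\dots,m$, set
\[
x_{r,k_h+j}=x_{a_j,k_h+j}\sin\alpha=x_{\bar a_j,k_h+j}\cos\alpha .
\]
Let all remaining states up to time $k_\ell$, and all measurement noises, be zero.

Apart from the initial states of the leaves, this trajectory requires only $O(1)$ values of random variables whose variance is $1/\epsilon$. Collect $x_0$ and the noises up to time $k_\ell$, each divided by its standard deviation, in a vector $\omega$. Our realization then has $\|\omega\|^2=g^{-\ell}+O(\epsilon)$.

All measurements (M1) vanish. By \eqref{eq:growth}, $x_{a_j,k_{h+1}}=u_{r,j}\sigma_r$, so all measurements (M3) vanish as well. The vector of measurements (M2) below $r$ is a multiple of $u_r$.

\emph{Step 3: response of the observer.}
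Call an agent \emph{discarded} once it lies in the subtree rooted at a partner that has taken its measurement (M2). No later measurement up to time $k_\ell$ involves a discarded agent. We claim that, for $k\le k_\ell$, the estimate $\hat x_{k|k}$ is supported on the agents discarded by time $k$.

Suppose this holds before time $k$, recalling that $\hat x_{0|-1}=0$. Since the dynamics are diagonal, $H_k\hat x_{k|k-1}=0$, and so $b_k=H_k^\top R_ky_k$. By Step 2, this vector is zero unless $k=k_h+m$. In that case it is a linear combination of the vectors $f_r$ with $r$ of height $h+1$, and \eqref{eq:support} proves the claim.

\emph{Step 4: the variance at the root.}
The root is never discarded. Its estimate at time $k_\ell$ is therefore $0$, while its state is $1$. Its error is a linear function $c^\top\omega$ of a standard Gaussian vector, so its variance is $\|c\|^2$. The Cauchy--Schwarz inequality, applied to our realization, gives $\|c\|^2\ge1/(g^{-\ell}+O(\epsilon))$. Parts (b) and (c) of Lemma~\ref{lem:tree} complete the proof.
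\end{proof}

Since $N\le2(2m+2)^\ell$, this loss is at least $\frac12(N/2)^{\log g/\log(2m+2)}$. It occurs in one agent's estimate of its own state.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:cascade} as $\ell\to\infty$. If $\gamma^{m+1}\ge3/4$, then $4(1-\gamma^m)\le4-3/\gamma<\gamma$, because $(1-\gamma)(3-\gamma)>0$.

For (ii), let $p$ be the least integer with $\gamma^p\le2/3$. Then $1\le p\le m$ and $\beta(\gamma^p)\le4/3$. With $n=m+1-p$, we have $\gamma^n=\gamma^m/\gamma^{p-1}<3/4$, so Theorem~\ref{thm:window} applies.

The lower bounds in (iii) follow from Proposition~\ref{prop:one}. For the upper bound, let $n$ be the least integer with $\gamma^n\le1/2$. Then $1\le n\le m$, and $p=m+1-n$ satisfies $\gamma^p=\gamma^m/\gamma^{n-1}<2\gamma^m\le1/2$. Hence $\beta-1\le2\gamma^{2m}\le1/8$ and $1-\beta\gamma^n\ge7/16$. Theorem~\ref{thm:window} bounds the loss by $1+\frac{32}{7}\gamma^{2m}$.
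\end{proof}

\begin{remark}[Scope of the lower bounds]
Each tree network is uniformly observable and has bounded, uniformly invertible dynamics, as required in \cite{decarli26}. However, these constants and the noise levels are not uniform over the family. Theorem~\ref{thm:main}(i) is therefore compatible with the stability of the forgetting observer on each network.

Proposition~\ref{prop:cascade} uses causality, and it uses the fact that the right-hand side of \eqref{eq:obs} contains only the current innovation. Proposition~\ref{prop:one} uses neither. Its proof is unchanged if the design knows the future model, or if any function of $y_0,\dots,y_{k-1}$ is added to $\hat x_{k|k}$.
\end{remark}

\section{Time-Invariant Cooperative Localization}

The hard networks above have switching measurements and heterogeneous dynamics. We now consider odometry-driven agents with fixed sensing, where the price is much smaller and can be computed exactly.

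Let $A_k=I$, let $Q,H,R$ be constant, and suppose that $L\succ0$. After a local change of coordinates, $Q=I$. The \emph{condition number} of the network is that of $L$ in these coordinates. The steady-state Kalman prior covariance is \cite{mourikis}
\begin{equation}\label{eq:pstar}
P^\star=\tfrac12I+\big(\tfrac14I+L^{-1}\big)^{1/2}.
\end{equation}
For an observer \eqref{eq:obs} with constant $M$, the steady-state prior covariance solves
\begin{equation}\label{eq:lyap}
P=FPF^\top+GLG+I,\qquad F=I-GL .
\end{equation}
Its \emph{steady-state loss} is the least $C$ with $P\preceq CP^\star$, and is infinite if $F$ is not Schur. Let $\price_{\rm st}(m,\kappa)$ be the supremum, over such networks with condition number at most $\kappa$, of the infimum of this loss over sparse $M\succ0$ of order $m$.

Let $\mu(z)=\frac\pi2K(\sqrt{1-z^2})/K(z)$ be the Gr\"otzsch ring function, where $K(z)$ is the complete elliptic integral of the first kind with modulus $z$. It is a decreasing bijection from $(0,1)$ to $(0,\infty)$. It satisfies $\mu(2\sqrt z/(1+z))=\mu(z)/2$, and $\mu(z)=\log(4/z)+o(1)$ as $z\to0$.

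\begin{theorem}[Exact stationary price]\label{thm:stat}
For $m\ge1$ and $\kappa>1$, the value $\price_{\rm st}(m,\kappa)$ is determined by
\begin{equation}\label{eq:modular}
\mu\Big(\frac1{\price_{\rm st}(m,\kappa)}\Big)=\frac{\mu(\kappa^{-1/2})}{4m}.
\end{equation}
In particular, $\price_{\rm st}(m,\kappa)\sim\frac14(16\kappa)^{1/(8m)}$ as $\kappa\to\infty$ with $m$ fixed. The supremum is approached on stars with $2m+1$ scalar agents. If the observer is restricted to scalar forgetting, that is, $G=(1-\gamma_{\rm f})L^{-1}$ with $0<\gamma_{\rm f}<1$, the corresponding value is $\phi(\kappa^{1/4})$.
\end{theorem}

We use Zolotarev's classical solution of the rational approximation problem for the sign function; see \cite[Secs.~50--51]{akhiezer} and \cite[Sec.~3]{beckermann}.

\begin{lemma}[Zolotarev]\label{lem:zol}
Define $t>1$ by $\mu(t^{-2})=\mu(\kappa^{-1/2})/(2m)$. There exist a function
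\[
f(\lambda)=\sum_{j=1}^m\frac{\rho_j}{\lambda+c_j},\qquad\rho_j,c_j>0,
\]
and points $1=\lambda_0<\dots<\lambda_{2m}=\kappa$ such that $t^{-1}\le\sqrt\lambda f(\lambda)\le t$ on $[1,\kappa]$. The lower value is attained at the points of even index, and the upper value at those of odd index.
\end{lemma}

In the cited sources, $zf(z^2)$ appears up to a positive factor in product form. The $\rho_j$ are positive because the zeros and poles of $f$ interlace on the negative axis.

The next lemma turns a bound on the true covariance into a two-sided bound on the gain. It does not require $G$ and $L$ to commute.

\begin{lemma}[Accuracy constrains the gain]\label{lem:gain}
Suppose that $G\succ0$ has steady-state loss $C<\infty$. Define $T\ge1$ by $\phi(T)=C(1+\|L\|^{1/2})$. Then $\bar G:=(G^{-1}-L/2)^{-1}$ exists and satisfies
\begin{equation}\label{eq:sandwich}
T^{-1}L^{-1/2}\preceq\bar G\preceq TL^{-1/2}.
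\end{equation}
\end{lemma}

\begin{proof}
Since $F$ is Schur, the eigenvalues of $GL$ lie in $(0,2)$, so $G^{-1}-L/2\succ0$. We have $G^{-1}=\bar G^{-1}+L/2$ and $G^{-1}F=\bar G^{-1}-L/2$. Expanding gives $G^{-1}(\bar G-F\bar GF^\top)G^{-1}=2L$. The solution of \eqref{eq:lyap} is therefore $P=W+\bar G/2$, where $W=FWF^\top+I$.

Multiply the measurement noise covariance by $s^2$, $s>0$, and keep the gain $GH^\top R$ fixed. The error covariance becomes $W+s^2\bar G/2$. It dominates the Kalman covariance of the modified model, which by \eqref{eq:pstar} dominates $sL^{-1/2}$. Hence
\[
P\succeq sL^{-1/2}+\tfrac12(1-s^2)\bar G,\qquad\forall s>0 .
\]
For $u\ne0$, put $z=u^\top\bar Gu/u^\top L^{-1/2}u$ and take $s=1/z$. This gives $u^\top Pu\ge\phi(z)\,u^\top L^{-1/2}u$. On the other hand, $P^\star\preceq I+L^{-1/2}\preceq(1+\|L\|^{1/2})L^{-1/2}$. Thus $\phi(z)\le\phi(T)$, which is \eqref{eq:sandwich}.
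\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $t$ and $f$ be as in Lemma~\ref{lem:zol}. By the functional equation of $\mu$, equation \eqref{eq:modular} is equivalent to $\price_{\rm st}=\phi(t)$.

The matrix $G^{-1}$ is a Schur complement of $M$. Adding $\pm\frac12ELE^\top$ to $M$ preserves sparsity and adds $\pm L/2$ to this complement. So, when both are positive definite, $G$ has a sparse representation of order $m$ if and only if $\bar G$ has one.

\emph{Step 1: upper bound.}
For an eigenvalue $\lambda$ of $L$, put $\nu=\lambda/(1+\lambda/4)$. Since $\nu_{\max}/\nu_{\min}\le\kappa$, we may rescale $f$, in this step only, so that $t^{-1}\le\sqrt\nu f(\nu)\le t$ for all these $\nu$. Set
\[
\bar G=\sum_{j=1}^mB_j^{-1},\qquad B_j=\rho_j^{-1}\big((1+c_j/4)L+c_jI\big).
\]
This is the covariance of a sum of independent Gaussian vectors $\xi_j$ with sparse information matrices $B_j$. The same device is used for fractional Gaussian fields in \cite{bolin}. The joint information matrix of $(\sum_j\xi_j,\xi_2,\dots,\xi_m)$ is a sparse representation of $\bar G$ of order $m$.

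Whenever $\bar G\succ0$ is a function of $L$, equation \eqref{eq:lyap} decouples. On a mode where $\bar G$ has the eigenvalue $\bar g$, the matrix $F$ has the eigenvalue $(2-\lambda\bar g)/(2+\lambda\bar g)\in(-1,1)$, and
\begin{equation}\label{eq:modal}
P(\lambda)=\tfrac12+\nu^{-1/2}\phi\big(\lambda\bar g/\sqrt\nu\big),\qquad P^\star(\lambda)=\tfrac12+\nu^{-1/2}.
\end{equation}
For our choice, $\lambda\bar g=\nu f(\nu)$. The loss is thus at most $\phi(t)$.

\emph{Step 2: a star built on the alternation points.}
Let $D=\diag(\lambda_1,\lambda_3,\dots,\lambda_{2m-1})$. By interlacing, there are $a\in\mathbb R$ and $h_j>0$ with
\[
\frac{\prod_{j=0}^m(z-\lambda_{2j})}{\prod_{j=1}^m(z-\lambda_{2j-1})}=z-a-\sum_{j=1}^m\frac{h_j^2}{z-\lambda_{2j-1}}.
\]
Hence $L_+=\left[\begin{smallmatrix}a&-h^\top\\-h&D\end{smallmatrix}\right]$ has the eigenvalues $\lambda_0,\lambda_2,\dots,\lambda_{2m}$. Formula \eqref{eq:blockinv} gives $(L_++cI)^{-1}\succeq\diag(0,(D+cI)^{-1})$ for $c>0$. Summing with the weights $\rho_j$ and using Lemma~\ref{lem:zol},
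\begin{equation}\label{eq:gap}
t^{-1}L_+^{-1/2}=f(L_+)\succeq\diag(0,f(D))=t\diag(0,D^{-1/2}).
\end{equation}

Take a star with hub $0$ and leaves $j,j'$ for $j=1,\dots,m$. Each leaf $i\in\{j,j'\}$ measures $\sqrt{\lambda_{2j-1}}\,x_i-h_jx_0/\sqrt{2\lambda_{2j-1}}$, where $x_0$ now denotes the hub state. The hub measures $(a-h^\top D^{-1}h)^{1/2}x_0$, which is well defined because $L_+\succ0$. Let $Q=I$ and $R=\epsilon I$. In the orthonormal basis
\[
e_0,\qquad (e_j+e_{j'})/\sqrt2,\qquad (e_j-e_{j'})/\sqrt2,
\]
we have $L=\epsilon\diag(L_+,D)$. Its condition number is $\kappa$.

\emph{Step 3: lower bound.}
Consider an observer of order $m$ with finite steady-state loss $C$ on this star. Apply Lemma~\ref{lem:cut} to $\bar G$ at the hub. Then $\bar G=G'+G''$, where $G'$ is diagonal with zero hub entry and $\rank G''\le m$. Choose $u\ne0$ in the span of the first $m+1$ basis vectors with $G''u=0$. Obtain $\tilde u$ from $u$ by setting the hub entry to zero and changing the sign at every leaf $j'$. Then
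\[
u^\top\bar Gu=u^\top G'u=\tilde u^\top G'\tilde u\le\tilde u^\top\bar G\tilde u .
\]
Combining this with \eqref{eq:sandwich} and \eqref{eq:gap},
\[
T^{-1}u^\top L^{-1/2}u\le T\,\tilde u^\top L^{-1/2}\tilde u\le Tt^{-2}\,u^\top L^{-1/2}u .
\]
Therefore $T\ge t$, that is, $C\ge\phi(t)/(1+\sqrt{\epsilon\kappa})$. Letting $\epsilon\to0$ proves \eqref{eq:modular}. The asymptotic formula follows from the expansion of $\mu$ at zero.

\emph{Step 4: scalar forgetting.}
Here $\bar G=\sigma L^{-1}$ with $\sigma=2(1-\gamma_{\rm f})/(1+\gamma_{\rm f})$, which ranges over $(0,2)$. Since $\nu<4$, the choice $\sigma=(\nu_{\min}\nu_{\max})^{1/4}$ is admissible. By \eqref{eq:modal}, its loss is at most $\phi(\kappa^{1/4})$. On the star of Step 2, \eqref{eq:sandwich} forces $T^2\ge\sqrt\kappa$ for every $\sigma$. Letting $\epsilon\to0$ gives the matching lower bound.
\end{proof}

\begin{remark}[Numerical values]
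The functional equation of $\mu$ gives $\price_{\rm st}(1,\kappa)=\phi\big(\phi(\kappa^{1/4})^{1/2}\big)$ and $\price_{\rm st}(2m,\kappa)=\phi\big(\price_{\rm st}(m,\kappa)^{1/2}\big)$. These formulas yield the following worst-case steady-state losses.
\begin{center}
\begin{tabular}{c|cccc}
$\kappa$ & scalar forgetting & $m=1$ & $m=2$ & $m=4$\\\hline
$10^4$ & $5.05$ & $1.346$ & $1.011$ & $1.000$\\
$10^8$ & $50.0$ & $3.606$ & $1.213$ & $1.005$
\end{tabular}
\end{center}
For $m=1$, the matrix $M$ of Step 1 is a positive combination of $L$ and $I$. It has the same size and sparsity as the matrix produced by forgetting, and it halves the exponent of $\kappa$.
\end{remark}

\section{Conclusions}

We compared observers whose correction exactly solves a sparse linear system with the Kalman filter. On heterogeneous time-varying networks, causal designs have a bounded worst-case loss only if the number of unknowns per state variable is at least proportional to the memory length of the Kalman filter. A window observer meets this requirement, and for $\gamma^m\le1/4$ its worst-case excess covariance is optimal up to an absolute constant. For constant gains on fixed single-integrator networks, the worst-case steady-state loss is given exactly by \eqref{eq:modular}.

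We have not located the threshold within the gap between $\gamma^m\le1/2$ and $\gamma^{m+1}\ge3/4$. The effect on the covariance bounds of replacing the exact solve by finitely many ADMM iterations also remains to be analyzed.

\appendix[Proof of Lemma~\ref{lem:mismatch}]

The argument combines the partitioned form of the Kalman filter \cite{lainiotis} with the inequality of Kantorovich and Wielandt \cite[Sec.~7.4]{horn}. We give the details.

The error of the filter depends only on $e$ and on the later noises. We may therefore assume that the initial estimate is zero and $x_{k_0}=e$. Let $x'$ be the state at the stage considered, and let $z$ stack the measurements used since $k_0$. Then $z=Oe+\nu$ for a matrix $O$, where $\nu$ is a linear function of the later noises and has covariance $V\succ0$. Regressing the noise part of $x'$ on $\nu$ gives
\[
x'=\Phi e+Jz+\omega .
\]
Here $\omega$ is independent of $(e,\nu)$ and has covariance $P^\circ$, and $\Phi,J$ do not depend on the law of $e$.

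The filter with assumed covariance $\Pi$ returns $\Phi\hat e_\Pi+Jz$, where $\hat e_\Pi$ is the best linear estimate of $e$ from $z$ under that assumption. Its true error covariance is thus
\[
P^\circ+\Phi\Cov(e-\hat e_\Pi)\Phi^\top .
\]
In particular, $P'=P^\circ+\Phi\Sigma\Phi^\top$, where $\Sigma$ is the covariance of $e-\hat e_P$ when $\Cov(e)=P$. It remains to show that $\Cov(e-\hat e_\Pi)\preceq C\beta(\delta)\Sigma$.

Let $W_0=\diag(\Pi,V)$ and $W_1=\diag(P,V)$, so that $(1-\delta)W_1\preceq W_0\preceq W_1$. Fix a vector $u$. The errors of linear estimates of $u^\top e$ from $z$ have the form $a^\top(e,\nu)$, with $a$ in an affine subspace. The estimates $u^\top\hat e_\Pi$ and $u^\top\hat e_P$ correspond to the points $a_0$ and $a_1$ of least $W_0$-norm and least $W_1$-norm. With $\Delta=a_0-a_1$, optimality gives $a_0^\top W_0\Delta=0$ and $a_1^\top W_1\Delta=0$. The matrix $(1-\frac\delta2)W_1-W_0$ lies between $-\frac\delta2W_1$ and $\frac\delta2W_1$, so
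\[
\big(1-\tfrac\delta2\big)\|\Delta\|_{W_1}^2=a_0^\top\big[\big(1-\tfrac\delta2\big)W_1-W_0\big]\Delta\le\tfrac\delta2\,\|a_0\|_{W_1}\|\Delta\|_{W_1}.
\]
Consequently,
\[
u^\top\Sigma u=\|a_1\|_{W_1}^2=\|a_0\|_{W_1}^2-\|\Delta\|_{W_1}^2\ge\Big(1-\frac{\delta^2}{(2-\delta)^2}\Big)\|a_0\|_{W_1}^2=\frac{\|a_0\|_{W_1}^2}{\beta(\delta)} .
\]
Finally, $\Cov(e,\nu)\preceq CW_1$. The variance of $u^\top(e-\hat e_\Pi)$ is therefore at most $C\|a_0\|_{W_1}^2\le C\beta(\delta)\,u^\top\Sigma u$. \qed

\end{document}
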